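\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\g}{\bm g}
\newcommand{\gh}{\widehat{\bm g}}
\newcommand{\sbar}{\bar\sigma}
\newcommand{\F}{\mathcal F}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\allowdisplaybreaks

\title{Pair Counting and the Minimax Scaling Law\\ for LLM Policy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group relative policy optimization (GRPO) draws the same number of completions for every prompt. Its U-statistic scaling law identifies the best such number, but not the best gradient that the sampling budget could buy. We determine that limit for binary rewards, over all adaptive allocations and all estimators, when prompt-level gradients are small relative to the score noise. The optimal scheme prescribes the number of success--failure \emph{pairs} in a group and lets the group size be random. It is exactly unbiased under a hard budget, needs no critic, and lowers the leading term of the mean squared error, which no choice of a common group size can do. We also identify the second-order term, with matching upper and lower bounds. It has a phase transition governed by the pass@$k$ curve. The square-root order in the GRPO law survives when $1-\text{pass@}k$ decays faster than $1/k$, and we give the exact constant there and at the critical decay. For slower decay, or when some prompts are unsolvable, we give the exact exponents, which fill the interval $(1/4,1/2)$.
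\end{abstract}

\section{Introduction}

Large language models (LLMs) are commonly trained to reason by reinforcement learning with verifiable rewards. In GRPO \citep{shao2024} and its variants, each iteration draws a batch of prompts, generates a group of completions for each, and forms a policy gradient from the differences between their rewards. Generation dominates the cost, so the central design question is how to spend a budget of $N$ completions.

\citet{zhou2026} and \citet{gong2026} answer this question for the leave-one-out estimator with a common group size. They derive a scaling law for its mean squared error (MSE), and the latter paper shows how to estimate the optimal group size. It also finds that, on real benchmarks, the between-prompt variance is hundreds of times smaller than the within-prompt variance. Its measurements imply that about $90\%$ of the optimised MSE comes from a term that the group size does not affect. Prompt-dependent group sizes are left there as an open direction.

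The natural target for such group sizes is classical. Let $\sigma$ be the reward standard deviation of a random prompt. If $\sigma$ were known, allocating completions in proportion to it would reduce the leading term from $\E\sigma^2$ to $(\E\sigma)^2$ \citep{neyman1934}. Several recent algorithms plug estimated difficulties into rules of this kind \citep{yao2025,nguyen2026,fang2026,wang2026}. Others use early rewards to decide whether to continue sampling \citep{xiong2025,kim2026,nomand2026}, which can change the objective being optimised \citep{zhang2026}. Since $\sigma$ must be learned afresh for every prompt, it is not clear how closely the target can be approached. To our knowledge, no lower bound on this learning cost was available for adaptive schemes.

We solve this allocation problem up to second order. First, we introduce the \emph{pair-count estimator}, which is exactly unbiased and satisfies a finite-sample scaling law with leading term $(\E\sigma)^2$ (Theorem~\ref{thm:pair}). Second, we show that no procedure improves on this term, and that no non-adaptive procedure improves on $\E\sigma^2$ (Theorem~\ref{thm:first}). Our main result, Theorem~\ref{thm:main}, determines the minimax price of not knowing the difficulties and shows that pair counting attains it. Table~\ref{tab:regimes} summarises the answer. The lower bounds allow biased and nonlinear estimators, pooling across prompts, revisiting prompts, and stopping rules that inspect the policy scores.

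\begin{table}[h]
\centering
\caption{Excess of the minimax value of $N\cdot\MSE$ over $\sbar^2=(\E\sigma)^2$, as the mean square $c$ of the prompt-level gradients tends to zero. The constant $A$ is defined in Theorem~\ref{thm:main}.}\label{tab:regimes}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Regime & Behaviour of $1-\text{pass@}k$ & Minimax excess\\
\midrule
Light tail & order $k^{-\alpha}$, $\alpha>1$ & $\sim\sbar\sqrt{c\,\E\sigma^{-2}}$\\
Critical tail & order $k^{-1}$ & $\sim\sbar\sqrt{(A/3)\,c\log(1/c)}$\\
Heavy tail & order $k^{-\alpha}$, $\alpha<1$ & $\asymp c^{(1+2\alpha)/(4+2\alpha)}$\\
Unsolvable prompts & positive limit plus order $k^{-\alpha}$ & $\asymp c^{(1+\alpha)/(4+2\alpha)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and Problem Setup}

\subsection{Policy Gradients with Binary Rewards}

Fix a policy $\pi_\theta$ with $\theta\in\mathbb R^d$. A prompt $X\sim\mathcal D$ and a completion $Y\sim\pi_\theta(\cdot\mid X)$ produce a reward $Z\in\{0,1\}$ and a score $S=\nabla_\theta\log\pi_\theta(Y\mid X)$, with $\E(S\mid X)=0$. Write
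\[
p=\E(Z\mid X),\qquad q=1-p,\qquad \sigma=\sqrt{pq},\qquad \sbar=\E\sigma,
\]
and let $\Pi$ be the law of the pass rate $p$. The prompt-level gradient is
\begin{equation}\label{eq:factor}
\g(X)=\E(SZ\mid X)=\sigma^2\delta(X),\qquad
\delta(X)=\E(S\mid X,Z=1)-\E(S\mid X,Z=0),
\end{equation}
where $\delta(X)=0$ if $\sigma=0$. We wish to estimate $\g=\E\g(X)$. The strength of the signal is described by
\[
c_0=\|\g\|^2,\qquad c_1=\E\|\g(X)-\g\|^2,\qquad \rho^2=\E\{\sigma^2\|\delta(X)\|^2\}.
\]
Here $\rho^2=\E\|\E(S\mid X,Z)\|^2$ is the part of the score variance explained by the reward.

\begin{assumption}[Normalisation]\label{as:norm}
Almost surely, $\tr\Cov(S\mid X,Z)\le1$ and $\E\{\|\delta(X)\|^2\mid p\}\le4$.
\end{assumption}

Both conditions hold when $\|S\|\le1$, so bounded scores are covered after rescaling. The dimension $d$ is unrestricted.

\subsection{The GRPO Scaling Law}

With a common group size $G$, Lemma~1 of \citet{gong2026} states that the leave-one-out estimator has $N\cdot\MSE=c_1G+c_2+c_3/(G-1)$, where
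\[
c_2=\E\|S(Z-p)-\g(X)\|^2,\qquad c_3=\E(\sigma^2\|S\|^2)+\E\|\g(X)\|^2 .
\]
When the noise bound in Assumption~\ref{as:norm} holds with equality, $c_2$ and $c_3$ are both at least $\E\sigma^2$. Every group size then gives
\begin{equation}\label{eq:grpo}
N\cdot\MSE\ \ge\ c_1+c_2+2\sqrt{c_1c_3}\ \ge\ \bigl(\sqrt{\E\sigma^2}+\sqrt{c_1}\bigr)^2 .
\end{equation}
That paper reports $c_3/c_1\approx291$ on GSM8K and $507$ on DAPO-Math-17k, with $c_3/c_2\approx0.9$ in both cases. This motivates the small-signal regime studied below.

\subsection{From Group Size Selection to Sequential Design}

A \emph{procedure} has access to i.i.d.\ prompts $X_1,X_2,\ldots$ and takes at most $N$ steps. At each step it chooses an index $i$, using all earlier observations and independent randomness, and observes the pair $(S,Z)$ of a fresh completion of $X_i$. It then outputs an arbitrary estimate $\gh$. It is critic-free in the sense that it learns about a prompt only from these pairs. It is \emph{non-adaptive} if its choices of indices do not depend on the observations.

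Let $\mathcal P(\Pi,c)$ consist of all problems, in all dimensions, that satisfy Assumption~\ref{as:norm}, have pass-rate law $\Pi$, and have $\E\|\g(X)\|^2=c_0+c_1\le c$. We study
\begin{equation}\label{eq:V}
V(\Pi,c)=\lim_{N\to\infty}N\inf_{\text{procedures}}\ \sup_{\mathcal P(\Pi,c)}\E\|\gh-\g\|^2 .
\end{equation}
Existence of the limit is not needed: every statement about $V$ holds for both the limit inferior and the limit superior.

\section{The Pair-Count Estimator}

The two factors in \eqref{eq:factor} have natural U-statistic estimators. The sample variance $U$ of the first $m$ rewards is unbiased for $\sigma^2$. The average of $S_i-S_j$ over all pairs of a success $i$ and a failure $j$ is a two-sample U-statistic for $\delta(X)$. It is unbiased conditionally on the entire reward sequence, so any stopping rule based on rewards preserves its mean. Algorithm~\ref{alg:pair} multiplies the two and uses the stopping rule to control the variance. Choosing a second-stage sample from a first-stage variance goes back to \citet{stein1945}, and sampling until a count is reached to \citet{haldane1945}.

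\begin{algorithm}[h]
\caption{The pair-count estimator.}\label{alg:pair}
\begin{algorithmic}[1]
\Require Budget $N$; probe size $m\ge2$; scale $\lambda>0$.
\While{the budget is not exhausted}
\State Draw a prompt $X$ and $m$ completions. Let $n_+$ and $n_-$ count its successes and failures.
\State Set $U\gets n_+n_-/\{m(m-1)\}$ and $L\gets\lambda U$.
\State Draw further completions, updating the counts, until $n_+n_-\ge L^2$.
\State Record $\gh(X)=U(\bar S_+-\bar S_-)$, where $\bar S_+$ and $\bar S_-$ are the mean scores of all the successes and all the failures. Record $\gh(X)=0$ if $U=0$.
\EndWhile
\Ensure The average $\gh$ of $\gh(X)$ over all completed groups, including those with $U=0$.
\end{algorithmic}
\end{algorithm}

Let $\tau$ denote the random group size. It is at most $\tau_{\max}=m+\lambda^2/4$, because $U\le1/2$ and a mixed group of size $k$ contains at least $k-1$ pairs. For $m=2$ the rule is especially simple. If the first two rewards agree, move on. Otherwise collect $\lambda^2/4$ pairs and return half the difference of the mean scores.

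Since $n_+n_-\approx\tau^2\sigma^2$ and $\E(U\mid X)=\sigma^2$, the expected group size is about $\lambda\sigma$, which is the Neyman allocation. The following theorem makes this precise without any condition on $\Pi$.

\begin{theorem}[The pair-count scaling law]\label{thm:pair}
Suppose Assumption~\ref{as:norm} holds and $N>3\tau_{\max}$. Then Algorithm~\ref{alg:pair} satisfies $\E\gh=\g$ and the following bounds.
\begin{enumerate}
\item[(a)] For all $m\ge2$ and $\lambda>0$, with $\bar G=\lambda\sbar+5m/4$,
\[
(N-3\tau_{\max})\MSE(\gh)\le\bar G^2/\lambda^2+\bar G\,(c_1+\rho^2/m).
\]
\item[(b)] If $r>0$ is any upper bound on $\rho$, the choice $m=2$, $\lambda=\sqrt8/r$ gives
\begin{equation}\label{eq:pairlaw}
(N-3\tau_{\max})\MSE(\gh)\le\bigl(\E\sigma+\sqrt2\,r\bigr)^2 .
\end{equation}
\end{enumerate}
\end{theorem}

Compared with \eqref{eq:grpo}, the law \eqref{eq:pairlaw} replaces the root mean square of $\sigma$ by its mean. For example, suppose half of the prompts are unsolvable and the rest have $\mathrm{Beta}(1/2,1/2)$ pass rates. The leading term then falls by the factor $\pi^2/4\approx2.5$. If the noise bound is a known function $\kappa^2(X)$ instead of $1$, the same proof with $L=\lambda\kappa(X)U$ gives the theorem with $\E\{\kappa(X)\sigma\}$ in place of $\sbar$ and $\tau_{\max}=m+\lambda^2\sup\kappa^2/4$.

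The estimator also has a familiar form. With $\bar Z$ and $\widehat\sigma$ the mean and standard deviation of the group's rewards, we have on $\{U>0\}$
\[
\gh(X)=\frac{L}{\sqrt{n_+n_-}}\cdot\frac1\lambda\sum_{j=1}^{\tau}\frac{Z_j-\bar Z}{\widehat\sigma}\,S_j .
\]
Apart from the overshoot factor in front, this is the sum of GRPO's original standardised advantages times the scores. \citet{wang2026} noted this connection between standardisation and Neyman sampling for known $\sigma$. Pair counting makes it exactly unbiased when $\sigma$ is unknown.

\section{The Minimax Scaling Law}

We first identify the leading term of \eqref{eq:V}.

\begin{theorem}[First-order limit]\label{thm:first}
For every $\Pi$ and $c>0$,
\[
\sbar^2\le V(\Pi,c)\le(\sbar+2c^{1/4})^2 .
\]
If the infimum in \eqref{eq:V} is restricted to non-adaptive procedures, the value is at least $\E\sigma^2$.
\end{theorem}

Thus the first-order gain requires a change in the sampling scheme. No choice of baseline or advantage delivers it with groups fixed in advance. The second-order term depends on how many prompts are nearly impossible.

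\begin{assumption}[Difficulty distribution]\label{as:tail}
The law $\Pi$ consists of an atom of mass $a\in[0,1)$ at $p=0$ and a continuous, positive density $f$ on $(0,1)$. For some $A_0,A_1>0$ and $0<\alpha\le\alpha'$, we have $f(p)\sim A_0p^{\alpha-1}$ as $p\to0$ and $f(p)\sim A_1q^{\alpha'-1}$ as $p\to1$.
\end{assumption}

This includes Beta laws, with or without an added mass of unsolvable prompts. When $a=0$, the ordering $\alpha\le\alpha'$ loses no generality, as successes and failures can be interchanged. The assumption gives $1-\text{pass@}k-a\sim A_0\Gamma(\alpha)k^{-\alpha}$, which is how \citet{schaeffer2025} explain the power laws observed in pass@$k$.

\begin{theorem}[The minimax scaling law]\label{thm:main}
Suppose Assumption~\ref{as:tail} holds, and let $c\to0$.
\begin{enumerate}
\item[(a)] If $a=0$ and $\alpha>1$, then $V(\Pi,c)-\sbar^2\sim\sbar\sqrt{c\,\E\sigma^{-2}}$.
\item[(b)] If $a=0$ and $\alpha=1$, then $V(\Pi,c)-\sbar^2\sim\sbar\sqrt{(A/3)\,c\log(1/c)}$, where $A=f(0+)+f(1-)$.
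\item[(c)] If $a=0$ and $\alpha<1$, then $V(\Pi,c)-\sbar^2\asymp c^{(1+2\alpha)/(4+2\alpha)}$.
\item[(d)] If $a>0$, then $V(\Pi,c)-\sbar^2\asymp c^{(1+\alpha)/(4+2\alpha)}$.
\end{enumerate}
All four are attained by Algorithm~\ref{alg:pair}, with $\lambda=m^{3/2}$ and a suitable $m$ in (a)--(c), and with $m=2$ and a suitable $\lambda$ in (d).
\end{theorem}

The regimes can be read as follows.
\begin{enumerate}
\item With a \textbf{light tail}, learning a prompt's baseline and weight costs the equivalent of $1/(4\sigma^2)$ completions. The excess is then about $\sbar\{\E\sigma^{-2}/(4\lambda)+\lambda c\}$, and balancing the two terms gives (a). If $\Pi$ is concentrated near $1/2$, the result approaches the term $2\sqrt{c_1c_3}$ of the GRPO law with $c_1=c$ and $c_3=1/4$. That term is therefore an information-theoretic cost, which no alternative to the leave-one-out baseline removes.
\item With a \textbf{critical or heavy tail}, this learning cost is not integrable. A prompt whose rewards all agree is abandoned after about $\lambda^{2/3}$ completions, and the excess exceeds the order $\sqrt c$.
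\item With \textbf{unsolvable prompts}, the main cost is telling them apart from prompts that are rarely solved. The two-completion probe is then rate optimal. In particular, the linear dependence on $r$ in \eqref{eq:pairlaw} cannot be improved. Letting $\alpha\to0$ shows that the exponent $1/4$ in Theorem~\ref{thm:first} is also best possible.
\end{enumerate}

The lower bounds control the Fisher information that one prompt can supply per completion under an arbitrary stopping rule. Reducing an adaptive procedure to a single-unit bound of this kind is in the spirit of \citet{lee2021}, who obtain rates for mixtures of coins. Second-order costs of sequential estimation for a single population were studied by \citet{woodroofe1977} and \citet{okamoto1991}, and the exploration exponent $2/3$ appears for finitely many strata in \citet{carpentier2011}. Here the number of prompts is itself a design choice, and its interaction with the tail of $\Pi$ produces the four regimes.

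\section{Discussion}

For binary rewards and small signals, prescribing the number of success--failure pairs is an optimal way to spend a sampling budget. Our results are theoretical, and several questions remain.
\begin{enumerate}
\item We determine the exponents but not the constants in Theorem~\ref{thm:main}(c) and (d). The minimax statements also let $N\to\infty$ before $c\to0$, whereas Theorem~\ref{thm:pair} holds for finite $N$.
\item The optimal tuning uses $r$, or $\Pi$ and $c$. Misspecifying these affects the variance but never the mean. The pessimistic pilot of \citet{gong2026} is a natural starting point for choosing them from data.
\item The lower bounds use Gaussian scores and an infinite population of prompts. They do not apply to methods that know a prompt's difficulty beforehand, for example from earlier epochs. Non-binary rewards are also not covered.
\item We count completions and ignore latency. Algorithm~\ref{alg:pair} samples sequentially within a group and occasionally forms large groups. The best scheme with few rounds of generation is open.
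\end{enumerate}

\appendix
\numberwithin{equation}{section}
\section{Proofs of the main theorems}

We write $\E(T;\mathcal E)$ for $\E(T\mathbf 1_{\mathcal E})$. The letter $C$ denotes a positive constant that may change between occurrences and depends at most on $\Pi$. For one prompt, $n_+(k)$ and $n_-(k)$ are the counts after $k$ completions, and $M_k=n_+(k)-kp$. For Algorithm~\ref{alg:pair}, put
\[
P=\sqrt{n_+(\tau)n_-(\tau)},\qquad w=L/P\in[0,1],\qquad \mathcal W=\E\tau\cdot\E\|\gh(X)-\g\|^2,
\]
with $w=0$ when $U=0$. All stopping times below are bounded, so optional stopping applies.

\subsection{Proof of Theorem~\ref{thm:pair}}

We begin with two lemmas. The first uses the exchangeability argument of \citet{pathak1976}.

\begin{lemma}[Hard budget]\label{lem:budget}
If $\E\gh(X)=\g$ and $N>3\tau_{\max}$, then $\E\gh=\g$ and $\MSE(\gh)\le\mathcal W/(N-3\tau_{\max})$.
\end{lemma}

\begin{proof}
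Consider an infinite i.i.d.\ sequence of groups, and let $B\ge3$ be the number completed within the budget. The event $\{B=b\}$ is invariant under permutations of the first $b$ groups, so these are exchangeable given $B=b$. Hence $\E\gh=\E\gh(X_1)=\g$. With $D_i=\gh(X_i)-\g$, exchangeability and $\E D_1^\top D_2=0$ give
\[
\MSE(\gh)=\E\Bigl\{\frac{\|D_1\|^2}{B}+\Bigl(1-\frac1B\Bigr)D_1^\top D_2\Bigr\}=\E\frac{\|D_1-D_2\|^2}{2B}.
\]
Let $B'$ be the number of groups, starting from the third, that are completed within a budget of $N-2\tau_{\max}$. Then $1\le B'\le B$, and $B'$ is independent of $(D_1,D_2)$. These $B'$ groups have total size exceeding $N-3\tau_{\max}$. By the same exchangeability argument, their average size has mean $\E\tau$. Thus $\E(1/B')\le\E\tau/(N-3\tau_{\max})$, which proves the claim.
\end{proof}

\begin{lemma}[Expected group size]\label{lem:size}
On $\{U>0\}$,
\begin{equation}\label{eq:size}
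\E(\tau-m\mid X,Z_1,\ldots,Z_m)\le\frac L\sigma+\frac1{4\sigma^2}.
\end{equation}
Consequently, $\E(\tau\mid X)\le\lambda\sigma+5m/4$.
\end{lemma}

\begin{proof}
Let $x$ be the left-hand side of \eqref{eq:size}, and let $k_+$ and $k_-$ count the successes and failures after the probe. The probe contains both outcomes, so $k_\pm\le n_\pm(\tau-1)$ if $\tau>m$. Hence $k_+k_-\le L^2$ always. Conditionally on $X$ and the probe, Wald's identities give $\E(qk_++pk_-)=2\sigma^2x$ and $\E(qk_+-pk_-)^2=\sigma^2x$. Apply Jensen's inequality to the identity
\[
(qk_++pk_-)^2=4\sigma^2k_+k_-+(qk_+-pk_-)^2 .
\]
This yields $4\sigma^4x^2\le4\sigma^2L^2+\sigma^2x$, which implies \eqref{eq:size}. Next, $\E(U\mid X)=\sigma^2$, and $U\ge1/m$ whenever $U>0$, so $\Pr(U>0\mid X)\le m\sigma^2$. Since $\tau=m$ on $\{U=0\}$, averaging \eqref{eq:size} gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
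Given $X$ and the whole reward sequence, the scores are independent, and $S_j$ has the law of $S$ given $(X,Z=Z_j)$. Thus $\gh(X)$ has conditional mean $U\delta(X)$. The trace of its conditional covariance is at most $U^2(1/n_++1/n_-)=\tau w^2/\lambda^2$, and is zero when $U=0$. By \eqref{eq:factor}, $\E\gh(X)=\g$ and
\begin{equation}\label{eq:var}
\E\|\gh(X)-\g\|^2\le\lambda^{-2}\E(\tau w^2)+\E\{U^2\|\delta(X)\|^2\}-c_0 .
\end{equation}
The variance of a Bernoulli sample variance is $\sigma^2/m-\sigma^4(4m-6)/\{m(m-1)\}$. Hence $\E(U^2\mid X)\le\sigma^4+\sigma^2/m$, and
\begin{equation}\label{eq:W}
\mathcal W\le\lambda^{-2}\,\E\tau\,\E(\tau w^2)+\E\tau\,(c_1+\rho^2/m).
\end{equation}
Unbiasedness and part (a) follow from $w\le1$ and Lemmas~\ref{lem:budget} and~\ref{lem:size}.

For $m=2$, $U$ equals $1/2$ with probability $2\sigma^2$ and is zero otherwise. Thus $\E\{U^2\|\delta(X)\|^2\}=\rho^2/2$. By \eqref{eq:size},
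\[
\E(\tau w^2)\le\E(\tau;U>0)\le4\E\sigma^2+\lambda\sbar+1/2\le\lambda\sbar+3/2 .
\]
Substituting in \eqref{eq:var} with $\lambda=\sqrt8/r$ gives
\[
\mathcal W\le\Bigl(\lambda\sbar+\frac52\Bigr)\Bigl(\frac{\lambda\sbar+3/2}{\lambda^2}+\frac{r^2}2\Bigr)
=\sbar^2+2\sqrt2\,\sbar r+\frac{55}{32}r^2\le(\sbar+\sqrt2\,r)^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:first}}

All our lower bounds use one family of problems. Let $u$ and $\beta$ be bounded nonnegative functions of $p$ that vanish near $0$ and $1$ and satisfy
\begin{equation}\label{eq:admissible}
\beta\le\sigma^2,\qquad \E(\sigma^2\beta)<c .
\end{equation}
A prompt is a pair $X=(p,\xi)$, where $p\sim\Pi$ and $\xi\sim N(0,I_d)$ are independent. For a parameter $t\in\mathbb R^d$, its completions have $Z_j\sim\mathrm{Bernoulli}(p)$ and
\begin{equation}\label{eq:model}
S_j=W_j/\sqrt d,\qquad W_j=e_j\bigl(ut+\sqrt\beta\,\xi\bigr)+\varepsilon_j,\qquad e_j=(Z_j-p)/\sigma,
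\end{equation}
with independent $\varepsilon_j\sim N(0,I_d)$. We set $e_j=1$ if $\sigma=0$. Since $\E(S\mid X)=0$, $S$ is the score at $\theta=0$ of the policy that tilts the law of $Y=(S,Z)$ by $\exp(\theta^\top S)$.

Here $\tr\Cov(S\mid X,Z)=1$ and $\g(X)=\sigma(ut+\sqrt\beta\xi)/\sqrt d$. By \eqref{eq:admissible}, the problem belongs to $\mathcal P(\Pi,c)$ for all small $t$. Its gradient is $\g=\E(\sigma u)\,t/\sqrt d$.

We may also reveal a \emph{label}, which is a fixed function of $p$. Let $\F_k$ be generated by the label and the first $k$ pairs $(W_j,Z_j)$ of one prompt. Let $\ell_k$ be the gradient in $t$ of their log-likelihood, and let $\ell_k^p$ be the same gradient when $p$ is observed as well. Define
\[
R_k=\sum_{j\le k}e_j^2,\qquad
\Psi_k=\frac{u^2R_k}{1+\beta R_k}-R_k,\qquad
\Lambda_k=\frac1d\,\E_t\bigl(\|\ell_k^p-\ell_k\|^2\mid\F_k\bigr).
\]
Thus $\Lambda_k\ge0$ is the information lost through not knowing $p$. If $u=1+\zeta$ with $\zeta\ge0$ and $\beta>0$, then
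\begin{equation}\label{eq:Psi}
\Psi_k\le\min\bigl\{\zeta^2/\beta,\ (2\zeta+\zeta^2)R_k\bigr\},
\end{equation}
where the first bound is the maximum over $R_k$, attained at $R_k=\zeta/\beta$.

\begin{lemma}[Information per completion]\label{lem:info}
\leavevmode
\begin{enumerate}
\item[(a)] Every bounded $(\F_k)$-stopping time $\tau$ satisfies $\E_t(R_\tau\mid p)=\E_t(\tau\mid p)$ and
\[
d^{-1}\E_t\|\ell_\tau\|^2=\E_t\tau+\E_t(\Psi_\tau-\Lambda_\tau).
\]
\item[(b)] Suppose $d^{-1}\E_t\|\ell_\tau\|^2\le\omega\,\E_t\tau$ for all $t$ in a neighbourhood of $0$ and all bounded stopping times $\tau\ge1$. Then $V(\Pi,c)\ge\{\E(\sigma u)\}^2/\omega$. For non-adaptive procedures, it suffices to check constant $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $p$, the process $R_k-k$ is a martingale, which gives the first identity. Now condition on $p$ and the whole reward sequence. Then \eqref{eq:model} is a Gaussian location model, with
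\begin{equation}\label{eq:score}
\ell_k^p=\frac{u\,(T_k-uR_kt)}{1+\beta R_k},\qquad
T_k=\sum_{j\le k}e_jW_j\sim N\bigl(uR_kt,\ R_k(1+\beta R_k)I_d\bigr).
\end{equation}
The process $\ell_k^p$ is a martingale and is jointly Gaussian with the $W_j$, so its increments are independent of the past. Each coordinate has variance $u^2R_k/(1+\beta R_k)$. Optional stopping gives $d^{-1}\E_t\|\ell^p_\tau\|^2=\E_t(\Psi_\tau+R_\tau)$. Finally, $\ell_k=\E_t(\ell_k^p\mid\F_k)$ and $\{\tau=k\}\in\F_k$, so $\E_t\|\ell_\tau\|^2=\E_t\|\ell_\tau^p\|^2-d\,\E_t\Lambda_\tau$.

(b) Suppose a procedure draws $\tau_i$ completions from prompt $i$. Its choices contribute no factor depending on $t$ to the likelihood. The gradient of the log-likelihood of its transcript, together with the labels, is therefore $\sum_i\ell^{(i)}_{\tau_i}$. Each step adds a martingale increment to exactly one summand, so the summands are orthogonal. The Fisher information matrix thus has trace $\sum_i\E_t\|\ell^{(i)}_{\tau_i}\|^2$.

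Fix the procedure's randomness and the completion sequences of all prompts other than $i$. Then $\tau_i$ is either identically zero or a bounded stopping time for prompt $i$ with $\tau_i\ge1$. It is constant if the procedure is non-adaptive. The trace is therefore at most $d\omega\sum_i\E_t\tau_i\le d\omega N$.

The van Trees inequality \citep{gill1995} states that the Bayes squared-error risk for a scalar parameter in a regular model is at least $1/(\bar I+I_0)$. Here $\bar I$ is the prior mean of the Fisher information, and $I_0$ is the information of the prior density, which vanishes at the ends of its support. Take a smooth product prior on a small cube around $0$, with $I_0<\infty$ in each coordinate. Applying the inequality coordinatewise and using Jensen's inequality, every estimator of $t$ has Bayes risk at least $d/(\omega N+I_0)$. Hence every estimator of $\g$ has Bayes risk at least $\{\E(\sigma u)\}^2/(\omega N+I_0)$. Let $N\to\infty$.
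\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
By the Cauchy--Schwarz inequality, $\rho^2=\E\{\|\delta(X)\|\,\|\g(X)\|\}\le2\sqrt c$. The upper bound follows from Theorem~\ref{thm:pair}(b).

For the lower bounds, assume $\sbar>0$ and take $d=1$, $\beta=0$ and a small $\eta>0$. With $u=\mathbf 1\{\sigma\ge\eta\}$ we have $\Psi_k\le0$, so Lemma~\ref{lem:info} applies with $\omega=1$ and gives $V\ge\{\E(\sigma;\sigma\ge\eta)\}^2$. With $u=\sigma\mathbf 1\{\sigma\ge\eta\}$ and constant $\tau$, it applies with $\omega=\E u^2$ and gives the bound $\E(\sigma^2;\sigma\ge\eta)$. Let $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $H=\E\sigma^{-2}$ in part (a) and $H=(A/3)\log(1/c)$ in part (b). Both parts then assert that $V-\sbar^2\sim\sbar\sqrt{cH}$.

\subsubsection{Upper bounds}

Overshooting the pair count raises the cost and lowers the variance. The next lemma shows that these effects cancel to the required order.

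\begin{lemma}[Overhead per prompt]\label{lem:overhead}
Let $\lambda=m^{3/2}$, $y=m\sigma^2$ and $J=\tau(1+w^2)$. If $y\ge4$, then for an absolute constant $C$,
\[
\E(J\mid X)\le2\lambda\sigma+\frac{1+Cy^{-1/4}}{4\sigma^2}.
\]
\end{lemma}

\begin{proof}
All expectations are conditional on $X$. Note that $\lambda\sigma^3=y^{3/2}$, and write $M=M_\tau$. On $\{U>0\}$,
\[
2\sigma^2\tau+(q-p)M=qn_+(\tau)+pn_-(\tau)=\sqrt{4\sigma^2P^2+M^2}\le2\sigma P+\frac{M^2}{4\sigma P}.
\]
Multiply by $w/\sigma^2$ and use $J=2\tau w+\tau(1-w)^2$. Since $w/P\le1/L$, $\E L=\lambda\sigma^2$ and $\E M=0$, we obtain
\begin{equation}\label{eq:J}
\E J\le2\lambda\sigma+\frac{\E(M^2/L;U>0)}{4\sigma^3}+\frac{\E\{|M|(1-w)\}}{\sigma^2}+\E\{\tau(1-w)^2\}.
\end{equation}
Let $\mathcal E=\{|M_m|\le y/4\}$. As $\E M_m^4\le3y^2+y$, Markov's inequality gives
\begin{equation}\label{eq:bad}
\E(|M_m|^j;\mathcal E^c)\le Cy^{j-2},\qquad j=0,1,2.
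\end{equation}
On $\mathcal E$ we have $n_+(m)\ge3mp/4$ and $n_-(m)\ge3mq/4$. Hence both counts are at least $3y/4$, and $U\ge\sigma^2/2$. It follows that $L^2=m^3U^2\ge2m^2U>n_+(m)n_-(m)$, so $\tau>m$. The last completion multiplies the pair count by at most $1+4/(3y)$. Therefore
\begin{equation}\label{eq:overshoot}
1-w\le1/y\ \text{ on }\mathcal E,\qquad \E(1-w)^2\le Cy^{-2}.
\end{equation}

\smallskip\noindent\textbf{(i) The main term.}
By Wald's identity and \eqref{eq:size}, $\E(M^2\mid Z_1,\ldots,Z_m)\le\sigma L+M_m^2+1/4$ on $\{U>0\}$. Moreover, $1/L\le2\sigma y^{-3/2}$ on $\mathcal E$, and $1/L\le m/\lambda=\sigma y^{-1/2}$ whenever $U>0$. By $\E M_m^2=y$ and \eqref{eq:bad},
\[
\E(M^2/L;U>0)\le\sigma(1+Cy^{-1/2}).
\]

\smallskip\noindent\textbf{(ii) The overshoot terms.}
Lemma~\ref{lem:size} gives $\E M^2=\sigma^2\E\tau\le Cy^{3/2}$. The Cauchy--Schwarz inequality and \eqref{eq:overshoot} then give $\E\{|M|(1-w)\}\le Cy^{-1/4}$. Next, $U\le2\sigma^2(1+|M_m|/y)$, so \eqref{eq:size} yields
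\[
\sigma^2\E(\tau\mid Z_1,\ldots,Z_m)\le Cy^{3/2}(1+|M_m|/y).
\]
By \eqref{eq:bad} and \eqref{eq:overshoot},
\[
\sigma^2\E\{\tau(1-w)^2\}\le y^{-2}\sigma^2\E\tau+\sigma^2\E(\tau;\mathcal E^c)\le Cy^{-1/2}.
\]
Substituting the three bounds in \eqref{eq:J} proves the lemma.
\end{proof}

Take $\lambda=m^{3/2}$. When $y<4$, Lemma~\ref{lem:size} gives $\E(J\mid X)\le2\lambda\sigma+5m/2$. Hence $\E J\le2\lambda\sbar+K_m$, where
\[
K_m=\E\Bigl(\frac{1+Cy^{-1/4}}{4\sigma^2};\,y\ge4\Bigr)+\frac{5m}2\Pr(y<4)=O(m)=o(\lambda).
\]
Since $\E\tau\,\E(\tau w^2)\le(\E J)^2/4$, the bound \eqref{eq:W} gives, uniformly over $\mathcal P(\Pi,c)$ as $m\to\infty$,
\begin{equation}\label{eq:upper}
\mathcal W\le\sbar^2+\{1+o(1)\}\,\sbar\,\bigl\{K_m/\lambda+\lambda(c+\rho^2/m)\bigr\}.
\end{equation}
By Lemma~\ref{lem:budget}, any uniform bound on $\mathcal W$ bounds $V$. To control $\rho$, split its definition at $\sigma^2=x$. Assumptions~\ref{as:norm} and~\ref{as:tail} give
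\begin{equation}\label{eq:rho}
\rho^2\le c/x+4x\Pr(0<\sigma^2\le x)\le c/x+Cx^{1+\alpha},\qquad x>0 .
\end{equation}

\emph{Parts (a) and (b).} Choose $m=\lceil\{H/(4c)\}^{1/3}\rceil$. In (a), $K_m\to H/4$ by dominated convergence and $\Pr(y<4)=O(m^{-\alpha})$. In (b), $K_m\sim(A/4)\log m\sim H/4$. In both cases $m^{-2-\alpha}=o(c)$. Applying \eqref{eq:rho} with $x=b/m$, for an arbitrarily large constant $b$, shows that $\rho^2/m=o(c)$. The excess in \eqref{eq:upper} is thus asymptotic to $\sbar\{H/(4\lambda)+\lambda c\}\sim\sbar\sqrt{cH}$.

\emph{Part (c).} Choose $m=\lceil c^{-1/(2+\alpha)}\rceil$ and $x=1/m$. Then $K_m=O(m^{1-\alpha})$ and $c+\rho^2/m=O(m^{-2-\alpha})$. The excess is $O(m^{-1/2-\alpha})$, which is the claimed order.

\emph{Part (d).} Taking $x=c^{1/(2+\alpha)}$ in \eqref{eq:rho} gives $\rho\le Cc^{(1+\alpha)/(4+2\alpha)}$. Apply Theorem~\ref{thm:pair}(b). \qed

\subsubsection{Lower bounds in parts (a) and (b)}

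We raise $u$ slightly above $1$, and show that the resulting gain $\Psi_k$ is cancelled by the loss $\Lambda_k$ simultaneously for all $k$. No stopping rule can then exploit it.

\medskip\noindent\textbf{(i) Construction.}
Fix $\kappa\in(0,1)$, and set
\[
\lambda=\sqrt{H/(4c)},\qquad h=\log\lambda,\qquad d=\lceil h^4\rceil .
\]
Partition the range of $\vartheta=\log(p/q)$ into cells of length $1/h$, and reveal the cell as the label. Let $\sigma_I$ be the value of $\sigma$ at the centre of cell $I$. By Assumption~\ref{as:tail}, the log-density of $\vartheta$ is uniformly continuous on $\mathbb R$. So both $\sigma$ and the density of $\vartheta$ vary by a factor $1+o(1)$ on each cell. Here and below, $o(1)$ refers to $c\to0$ and is uniform over cells and over $k$.

Call a cell \emph{active} if $\lambda\sigma_I^3\ge h^{30}$. On an active cell, let
\[
\beta=\frac{\kappa}{4\lambda^2\sigma_I^4},\qquad u=1+\zeta,\qquad \zeta=\frac{\kappa\,\chi(\vartheta)}{4\lambda\sigma_I^3}.
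\]
The cutoff $\chi$ is $0$ within distance $h^{-2}$ of the ends of the cell, is $1$ beyond distance $2h^{-2}$, and is linear in between. Then
\begin{equation}\label{eq:zeta}
\zeta\le h^{-30},\qquad |d\zeta/d\vartheta|\le h^{-28},\qquad \zeta^2/\beta\le\kappa/(4\sigma_I^2)\le\lambda .
\end{equation}
On the other cells, let $\beta=0$ and $u=\mathbf 1\{\sigma\ge\lambda^{-2}\}$.

We have $\E(\sigma^{-2};\text{active})\sim H$. In (a) this follows from dominated convergence, and in (b) the left-hand side is asymptotic to $(2A/3)\log\lambda$. Consequently,
\begin{equation}\label{eq:gain}
\E(\sigma^2\beta)\sim\frac{\kappa H}{4\lambda^2}=\kappa c,\qquad
\E(\sigma u)\ge\sbar+\{\kappa-o(1)\}\frac{H}{4\lambda}.
\end{equation}
Also $\beta/\sigma^2=O(h^{-60})$, so \eqref{eq:admissible} holds for small $c$.

If $\Psi_k>0$, then the cell is active, $\zeta>0$, and $\beta R_k<2\zeta+\zeta^2\le3\zeta$. Since $R_k\ge k\sigma^2$ and $\zeta/\beta\le\lambda\sigma_I$, this also forces $k\le\lambda^2$.

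\medskip\noindent\textbf{(ii) A good event.}
Let $t=0$. At time $k$, write $n_\pm=n_\pm(k)$, and let $W_+$ and $W_-$ be the sums of the $W_j$ over successes and failures. Let $\mathcal G$ be the event that, for every $k\le\lambda^2$ with $\beta R_k\le3h^{-30}$,
\begin{gather}
|M_k|\le h\sqrt{k\sigma^2}+h^2,\label{eq:G1}\\
\Bigl|\,d^{-1}\|b_+W_+-b_-W_-\|^2-(b_+^2n_++b_-^2n_-)\Bigr|\le h^{-1}(b_+^2n_++b_-^2n_-)\quad\text{for all }b_\pm\in\mathbb R.\label{eq:G2}
\end{gather}
For each $k$, Bernstein's inequality shows that \eqref{eq:G1} fails with probability at most $2e^{-h^2/2}$.

For \eqref{eq:G2}, condition on $p$ and the rewards. The $d$ coordinates of $(W_+/\sqrt{n_+},W_-/\sqrt{n_-})$ are i.i.d.\ centred Gaussian vectors, with an entry omitted if its count is zero. Their covariance differs from the identity by $\beta R_k$ in operator norm. Chi-square concentration for the entries of their sample covariance shows that \eqref{eq:G2} fails with probability at most $Ce^{-d/(Ch^2)}\le Ce^{-h^2/C}$. A union bound gives $\Pr_0(\mathcal G^c)=o(\lambda^{-3})$.

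\medskip\noindent\textbf{(iii) The loss in terms of a posterior variance.}
Work on $\mathcal G$ and fix $k$ with $\Psi_k>0$. Let $\vartheta$ be the true log-odds, and let $s$ range over its cell. At log-odds $s$, the quantities $R_k$ and $T_k$ take the values
\[
R(s)=n_+e^{-s}+n_-e^{s}=\{1+o(1)\}R_k,\qquad T(s)=e^{-s/2}W_+-e^{s/2}W_- .
\]
By \eqref{eq:score}, $\ell_k^p$ takes the value $b_+(s)W_+-b_-(s)W_-$, where
\[
b_\pm(s)=\frac{u(s)\,e^{\mp s/2}}{1+\beta R(s)}.
\]
We have $\beta|R'(s)|\le\beta R(s)=O(h^{-30})$. With \eqref{eq:zeta}, this shows that the Lipschitz functions $b_\pm$ satisfy $b_\pm'(s)=\mp\{1/2+o(1)\}e^{\mp\vartheta/2}$ almost everywhere on the cell. Apply \eqref{eq:G2} to $b_\pm(s)$ minus their posterior means, and integrate over the posterior. This gives
\begin{equation}\label{eq:loss}
\Lambda_k\ge\{1-o(1)\}\sum_\pm n_\pm\Var(b_\pm\mid\F_k)\ge\{1-o(1)\}\frac{R_k}4\Var(\vartheta\mid\F_k).
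\end{equation}

Given the rewards, the likelihood of $W_1,\ldots,W_k$ at $s$, relative to pure noise, is
\[
\{1+\beta R(s)\}^{-d/2}\exp\Bigl[\frac{\beta\|T(s)\|^2}{2\{1+\beta R(s)\}}\Bigr].
\]
By \eqref{eq:G2}, its logarithm is $O(d\beta R_k)=o(1)$. The posterior density on the cell is therefore within a factor $1+o(1)$ of the density proportional to $e^{\phi(s)}$, where
\[
\phi(s)=n_+s-k\log(1+e^s).
\]
Their variances agree up to the same factor. With $v=k\sigma^2$, we have $\phi'(\vartheta)=M_k$ and $\phi''=-\{1+o(1)\}v$ on the cell.

\medskip\noindent\textbf{(iv) The loss exceeds the gain.}
Suppose first that $v\le h^{10}$. By \eqref{eq:G1}, $|\phi'|\le|M_k|+2v/h\le h^{10}$ on the cell. The normalised density is then at most $Ch^{10}$, so its variance is at least $h^{-20}/C$. By \eqref{eq:loss}, \eqref{eq:zeta} and \eqref{eq:Psi},
\[
\Lambda_k\ge h^{-20}R_k/C\ge3\zeta R_k\ge\Psi_k .
\]

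Suppose instead that $v>h^{10}$. Then $|M_k|/v=O(h^{-4})$, so
\[
R_k=k+(q-p)M_k/\sigma^2=\{1+o(1)\}k .
\]
The maximiser of $\phi$ lies within $O(h^{-4})$ of $\vartheta$. Since $\zeta>0$, the point $\vartheta$ is at least $h^{-2}$ from the ends of the cell. Centre at the maximiser and rescale by $\sqrt v$. The density becomes proportional to $\exp[-\{1+o(1)\}z^2/2]$ on an interval containing $[-h^3/2,h^3/2]$. Hence $\Var(\vartheta\mid\F_k)=\{1+o(1)\}/v$, and
\[
\Lambda_k\ge\frac{1-o(1)}{4\sigma^2}\ge\frac{\kappa}{4\sigma_I^2}\ge\Psi_k .
\]

\medskip\noindent\textbf{(v) Conclusion.}
Let $\Delta=\max_{k\le\lambda^2}(\Psi_k-\Lambda_k)_+$. Then $\Psi_\tau-\Lambda_\tau\le\Delta\le\lambda$ for every $\tau$ and $t$. At $t=0$ we have shown that $\Delta=0$ on $\mathcal G$, so $\E_0\Delta=o(\lambda^{-2})$.

Fix a small $c$, and couple all values of $t$ through the same $p$, $\xi$, $Z_j$ and $\varepsilon_j$. Then $\Psi_k$ does not depend on $t$. On an active cell, $\Lambda_k$ is a posterior variance over a bounded interval, with a positive likelihood that is continuous in $t$ and the data. So $\Delta$ is continuous in $t$. By bounded convergence, $\E_t\Delta\le\lambda^{-2}$ for all $t$ near $0$.

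Since $\tau\ge1$, Lemma~\ref{lem:info} applies with $\omega=1+\lambda^{-2}$. By \eqref{eq:gain},
\[
V-\sbar^2\ge\{\kappa-o(1)\}\frac{\sbar H}{2\lambda}=\{\kappa-o(1)\}\,\sbar\sqrt{cH}.
\]
Letting $\kappa\to1$ completes the proof of parts (a) and (b). \qed

\subsubsection{Lower bounds in parts (c) and (d)}

We place extra signal on rarely solved prompts. Until their first success, these are nearly indistinguishable from still harder prompts that carry no signal.

\medskip\noindent\textbf{(i) Construction.}
Take $d=1$ and no label. Let $x=x_0c^{1/(2+\alpha)}$ and $\epsilon\in(0,1)$, where $x_0$ and $\epsilon$ are small constants. Define
\[
\mathcal A=[x,2x],\qquad \mathcal B=[0,\epsilon x],\qquad \zeta^2=\frac{\Pi(\mathcal B)}{24\,\Pi(\mathcal A)}.
\]
On $\mathcal A$, set $u=1+\zeta$ and $\beta=x/2$. On $\mathcal B\cup[1-\epsilon x,1]$, set $u=\beta=0$. Elsewhere set $u=1$ and $\beta=0$.

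By Assumption~\ref{as:tail}, $\Pi(\mathcal A)\asymp x^\alpha$ and $\zeta$ is bounded away from zero as $c\to0$. We may thus assume $x\le\min(1/4,\zeta/8)$. On $\mathcal A$ we then have $\beta\le\sigma^2\le2x$ and $p/q\le4x$. As $\E(\sigma^2\beta)\le x^2\Pi(\mathcal A)$, condition \eqref{eq:admissible} holds for small $x_0$.

\medskip\noindent\textbf{(ii) The gain on $\mathcal A$.}
Let $\tau\ge1$ be a bounded stopping time, and let $\tau'$ be the minimum of $\tau$ and the time of the first success. Fix $p\in\mathcal A$. By Wald's identity, a success occurs by time $\tau$ with probability $p\,\E_t(\tau'\mid p)$. On that event, \eqref{eq:Psi} gives $\Psi_\tau\le2\zeta^2/x$. Otherwise $R_\tau=\tau'p/q\le4x\tau'$. Therefore
\begin{equation}\label{eq:gainA}
\E_t(\Psi_\tau\mid p)\le\{4\zeta^2+4x(2\zeta+\zeta^2)\}\,\E_t(\tau'\mid p)\le6\zeta^2\,\E_t(\tau'\mid p).
\end{equation}

\medskip\noindent\textbf{(iii) Comparison with $\mathcal B$.}
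Let $\varphi_k(p)=\Pr_t(\tau>k\mid p,\,Z_1=\cdots=Z_k=0)$, so that
\[
\E_t(\tau'\mid p)=\sum_{k\ge0}(1-p)^k\varphi_k(p).
\]
Given $k$ failures, the vector $(W_1,\ldots,W_k)$ is standard normal when the pass rate is $p'\in\mathcal B$. When it is $p\in\mathcal A$, the law differs only in the direction $(1,\ldots,1)$. In that direction the variance is $1+\beta R_k\le1+2kx^2$, and the mean has absolute value $u|t|\sqrt{R_k}$. The latter is at most $kx^2$ if $|t|\le x^2/(1+\zeta)$, which we now assume.

For $\nu\ge0$, the total variation distance between $N(\mu,1+\nu)$ and $N(0,1)$ is at most $|\mu|+\nu$. Hence $\varphi_k(p)\le\varphi_k(p')+3kx^2$. Since $p\ge x\ge p'$ and $\sum_kk(1-x)^k\le x^{-2}$,
\[
\E_t(\tau'\mid p)\le\E_t(\tau'\mid p')+3\le4\,\E_t(\tau\mid p').
\]
On $\mathcal B$ we have $\Psi_\tau=-R_\tau$, whose conditional mean is $-\E_t(\tau\mid p')$. Outside $\mathcal A\cup\mathcal B$ we have $\Psi_\tau\le0$. With \eqref{eq:gainA}, this gives
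\[
\E_t\Psi_\tau\le\{24\zeta^2\Pi(\mathcal A)-\Pi(\mathcal B)\}\inf_{p'\in\mathcal B}\E_t(\tau\mid p')=0 .
\]
Lemma~\ref{lem:info} therefore applies with $\omega=1$, and $V\ge\{\E(\sigma u)\}^2$.

\medskip\noindent\textbf{(iv) Conclusion.}
We have $\sigma\ge\sqrt{x/2}$ on $\mathcal A$, and the atom at zero contributes nothing to $\sbar$. Thus
\[
\E(\sigma u)-\sbar\ge\sqrt{x\,\Pi(\mathcal A)\Pi(\mathcal B)/48}-C(\epsilon x)^{\alpha+1/2},
\]
with $C$ independent of $\epsilon$.

If $a=0$, the first term is at least $\epsilon^{\alpha/2}x^{\alpha+1/2}/C$, and it dominates for a small fixed $\epsilon$. Hence $V-\sbar^2\gtrsim x^{\alpha+1/2}\asymp c^{(1+2\alpha)/(4+2\alpha)}$, which proves (c).

If $a>0$, then $\Pi(\mathcal B)\ge a$, and the first term has order $x^{(1+\alpha)/2}$, which dominates the second. Hence $V-\sbar^2\gtrsim c^{(1+\alpha)/(4+2\alpha)}$, which proves (d). This completes the proof of Theorem~\ref{thm:main}. \qed

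\end{document}
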